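# Effective Resistances Determine the Cost of Laplacian-Coupled Convex Minimization in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the minimization of $\sum_i f_i(x_i)+\frac12\langle x,Kx\rangle$ over $x_1,\dots,x_N\in\mathbb R^d$. The $f_i$ are private convex costs, and $K$ is a weighted graph Laplacian plus a nonnegative diagonal that makes it positive definite. Existing accelerated methods activate all $N$ nodes in every iteration. We ask how often each node must be activated when a coordinator may choose the order. For general convex costs, accessed through exact proximal steps, the answer is governed by $\theta_i=\ell_i(K^{-1})_{ii}$, where $\ell_i$ is the weighted degree. For small relative error $\epsilon$, one randomized algorithm calls each node $i$ an expected $O((1+\sqrt{\theta_i})\log(1/\epsilon))$ times. On every graph, in sufficiently high dimension, every randomized algorithm needs this order of calls at all nodes with $\theta_i\ge16$ simultaneously. We attain the same total, up to logarithmic factors, with $\tilde O(d(m+\sum_i\sqrt{\theta_i})\log(1/\epsilon))$ real arithmetic operations, where $m$ counts the edges. On a two-dimensional torus with diagonal term at least $1/N$, the work is thus nearly linear in $Nd$. The algorithms are sequential and are not restricted to communication between neighbors.**

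## I. INTRODUCTION

Jakovetić, Moura, and Xavier [1] accelerate distributed optimization through a reformulation that they call the *clone problem*. Each node receives its own copy of the decision variable, and a Laplacian term penalizes disagreement. Their algorithm is Nesterov's method [2] on this problem. The same objective is now a model in its own right in multi-task and personalized federated learning [3]–[6].

With penalty weight $\rho$ and strong convexity $\mu$, acceleration requires about $\sqrt\kappa$ local steps at every node of a bounded-degree graph, where $\kappa=\rho/\mu$. We ask whether that much local work is needed. A hint comes from the analysis in [1], which controls the value at *one* node by the Laplacian energy along a path. The best constant in such an inequality is an effective resistance, and it can be far smaller than the inverse of the smallest eigenvalue.

We show that these resistances determine the cost of the strongly convex clone problem.

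1. On every weighted graph, we find the number of local oracle calls needed at each node. The bounds match up to absolute constants for small $\epsilon$ and large $d$, except at nodes that need only $O(\log(1/\epsilon))$ calls. One algorithm meets all of them at once (Theorem 1).
2. We attain the total, up to logarithmic factors, with arithmetic work nearly linear in that total plus the number of edges, times $d$ (Theorem 2).

On *every* connected unweighted graph with $O(N)$ edges, the cost falls from $N\sqrt\kappa$ to $\sqrt{N\kappa}+N\kappa^{1/4}$ for $\kappa\ge1$, up to logarithms. On a two-dimensional torus with $\kappa=N$, it falls from $N^{3/2}$ to $N$, again up to logarithms.

We next relate this to earlier work. Lower bounds and matching methods for the clone problem appear in [5] for the complete graph and in [6] for worst-case graphs with given spectral parameters. These count parallel rounds and do not give the total work on a given graph. For a single shared variable, the randomized oracle complexity was found in [7]. For $d=1$ and explicitly given costs from suitable classes, flow algorithms run in nearly or almost linear time [8], [9]. Fast solvers also exist for quadratic costs given as explicit matrix blocks [10]. Here the costs are arbitrary convex black boxes, and the work is linear in $d$.

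Several ingredients are borrowed. The inner iteration is a variant of the method of Lan and Zhou [11], with the square-root sampling of [12], [13]. The upper bound of Theorem 1 is essentially that theory applied in a suitable geometry, and dual coordinate steps for multi-task problems already appear in [3]. The lower bound uses the chain of [2], its splitting between two parties [14], and the flattening and random rotation of [7]. Coordinate steps on a low-stretch tree come from [15], [16], and our random elimination is in the spirit of [17]. The main new steps are a hard instance adapted to each node of an arbitrary graph, and a tree that realizes all the relevant resistances while being spectrally dominated by the graph, both up to logarithmic factors.

Section II gives the model and the algorithm. Section III states and proves the results. Section IV works out examples, and Section V concludes.

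We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and $\mathbf e_i$ for the coordinate vectors of $\mathbb R^N$. Matrices of size $N\times N$ act on $x\in(\mathbb R^d)^N$ through the node index, and $\|x\|_A^2=\sum_{i,j}A_{ij}\langle x_i,x_j\rangle$. For $c\in\mathbb R^N$ we put $c^\top x=\sum_ic_ix_i$. For $A\succ0$, the Cauchy–Schwarz inequality gives
$$|c^\top x|^2\le (c^\top A^{-1}c)\,\|x\|_A^2. \tag{1}$$
A function is $\lambda$-smooth if its gradient is $\lambda$-Lipschitz.

## II. RANDOMIZED ALGORITHM FOR THE CLONE PROBLEM

### A. Optimization and network models

**Optimization model.** Let $\mathcal L$ be the Laplacian of an undirected graph with $N\ge2$ nodes, weights $w_{ij}\ge0$, and weighted degrees $\ell_i=\sum_jw_{ij}$. We consider
$$\text{minimize}\quad\Psi(x)=\sum_{i=1}^Nf_i(x_i)+\tfrac12\|x\|_K^2,\qquad K=\mathcal L+\operatorname{diag}(\mu_1,\dots,\mu_N). \tag{2}$$

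*Assumption 1.* A constant $L\in(0,\infty]$ is given. Each $f_i$ is closed, proper and convex, and it is $L$-smooth if $L<\infty$.

*Assumption 2.* All $\mu_i\ge0$, and $K\succ0$.

The case $L=\infty$ includes constraints, through indicator functions. Problem (2) has a unique solution $x^\star$. We call $x$ *$\epsilon$-accurate* if $\|x-x^\star\|_K^2\le\epsilon\|x^\star\|_K^2$.

**Network model.** Add a ground vertex $0$, joined to node $i$ with weight $\mu_i$ whenever $\mu_i>0$. The grounded graph is connected. Let $m\ge N$ be its number of edges and $W$ the ratio of its largest to its smallest edge weight. The notation $\tilde O$ hides powers of $\log(NW)$.

For an edge $e=\{i,j\}$ let $c_e=\mathbf e_i-\mathbf e_j$, with $\mathbf e_0=0$. We identify a grounded graph having weights $h_e$ with its matrix $\sum_eh_ec_ec_e^\top$. Put
$$G=K^{-1},\qquad\theta_i=\min\{L,\ell_i\}\,G_{ii},\qquad S=\sum_{i=1}^N\sqrt{\theta_i}. \tag{3}$$
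Here $G_{ii}$ is the effective resistance between $i$ and the ground.

**Access model.** A coordinator knows $K$ and $L$. In a *call* to node $i$, it chooses $z$ and $\lambda>0$ and receives
$$\arg\min_p\{f_i(p)+\tfrac\lambda2|p-z|^2\}.$$
If $L<\infty$, it may instead ask for $f_i(z)$ and $\nabla f_i(z)$. An algorithm chooses its calls and its output by any randomized rule based on the earlier answers. A *visit* is a maximal run of consecutive calls to one node, so counting visits makes repeated local computation free.

### B. The algorithm

Let $\Lambda=\operatorname{diag}(\Lambda_i)$ with $\Lambda_i=4K_{ii}$, and let $\lambda_i=\min\{L,\Lambda_i\}$. Diagonal dominance and $\mu_iG_{ii}\le1$ give
$$\Lambda^{-1}\preceq G/2,\qquad\lambda_iG_{ii}\le4(1+\theta_i). \tag{4}$$
The algorithm depends on a matrix $H$ and a splitting
$$H=B+\sum_{e\in E'}h_ec_ec_e^\top,\qquad B\succ0,\quad h_e>0, \tag{5}$$
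which are chosen in Section III. One *outer step* from a point $\bar x$ proceeds as follows.

For each node define
$$\varphi_i(z)=\min_p\Big\{f_i(p)+\langle(K\bar x)_i,p\rangle+\tfrac{\Lambda_i}2|p-\bar x_i-z|^2\Big\},$$
with minimizer $p_i(z)$. This Moreau envelope is convex and $\lambda_i$-smooth. One call gives $p_i(z)$, and hence
$$\nabla\varphi_i(z)=\Lambda_i(\bar x_i+z-p_i(z)).$$
Put $c_i=\mathbf e_i$. For $e\in E'$, put $\varphi_e(z)=h_e|z|^2/2$ and $\lambda_e=h_e$.

Let $a$ range over the nodes and the edges of $E'$. Choose numbers
$$s_a\ge\max\Big\{1,\sqrt{\lambda_a\,c_a^\top B^{-1}c_a}\Big\},\qquad Z=\sum_as_a. \tag{6}$$
Start from $y=0$, $z_a=0$ and $v=B^{-1}\sum_ac_a\nabla\varphi_a(0)$. In each *inner step*, draw $a$ with probability $s_a/Z$ and set
$$\begin{aligned}
\hat y&=y-(y+v)/Z,& z_a^+&=\frac{c_a^\top\hat y+s_az_a}{1+s_a},\\
\Delta_a&=\nabla\varphi_a(z_a^+)-\nabla\varphi_a(z_a),&&\\
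y^+&=\hat y-B^{-1}c_a\Delta_a/s_a,& v^+&=v+B^{-1}c_a\Delta_a.
\end{aligned} \tag{7}$$
The other $z$'s are unchanged. After $k$ inner steps, return $x^+_i=p_i(y_i)$. This point lies in the domain of $\Psi$.

### C. Derivation of the algorithm

We clone the variables a second time, tying the increment $x-\bar x$ to a copy $y$. With $P=(\Lambda^{-1}+H^{-1})^{-1}$,
$$\|x-\bar x\|_P^2=\min_y\big\{\|x-\bar x-y\|_\Lambda^2+\|y\|_H^2\big\}. \tag{8}$$
Consider the proximal gradient step in the metric $P$:
$$x^\sharp=\arg\min_x\Big\{\sum_if_i(x_i)+\langle K\bar x,x\rangle+\tfrac12\|x-\bar x\|_P^2\Big\}. \tag{9}$$
Insert (8) and minimize over $x$ first. This gives $x_i^\sharp=p_i(y_i^\star)$, where
$$y^\star=\arg\min_y\Big\{\tfrac12\|y\|_B^2+\sum_a\varphi_a(c_a^\top y)\Big\}. \tag{10}$$
Iteration (7) solves (10). In the geometry of $B$, the term of node $i$ has smoothness $\lambda_i(B^{-1})_{ii}$. This is where a resistance replaces an eigenvalue.

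## III. CONVERGENCE ANALYSIS

**Theorem 1.** *Fix $K$ and $L$, and let Assumptions 1 and 2 hold.*

*(a) For every $d$ and $\epsilon\in(0,1)$, one outer step with suitable parameters gives $\mathbb E\|x-x^\star\|_K^2\le\epsilon\|x^\star\|_K^2$ using $O\big((N+S)\log\frac{N+S}\epsilon\big)$ calls. Node $i$ receives an expected $O\big((1+\sqrt{\theta_i})\log\frac{N+S}\epsilon\big)$ of them. The constants are absolute.*

*(b) Let $\epsilon\le(N+S)^{-4}$, and let $Q$ be a positive integer. For all sufficiently large $d$, there is a distribution of admissible costs under which every algorithm making at most $Q$ calls satisfies the following with probability at least $0.9$. If its output is $\epsilon$-accurate, then it has visited every node with $\theta_i\ge16$ at least*
$$\tfrac1{24}\sqrt{\theta_i}\,\log(1/\epsilon)$$
*times.*

*(c) Let $Q^\star(\epsilon)$ be the least number of calls that suffices, in every dimension and for all admissible costs, to be $\epsilon$-accurate with probability $2/3$. For $\epsilon\le(N+S)^{-4}$ and an absolute constant $C$,*
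$$\max\Big\{N,\ \frac{S-4N}{24}\log\frac1\epsilon\Big\}\le Q^\star(\epsilon)\le C(N+S)\log\frac1\epsilon.$$

In this range of $\epsilon$, therefore, $Q^\star(\epsilon)=\Theta(S\log(1/\epsilon))$ whenever $S\ge8N$. Otherwise $Q^\star(\epsilon)$ lies between $N$ and $O(N\log(1/\epsilon))$.

The method in part (a) uses a dense matrix and spends order $Nd$ operations per call, which can cancel the whole gain. The next theorem removes this overhead.

**Theorem 2.** *Under Assumptions 1 and 2, there is a preprocessing of $(K,L)$ that takes $\tilde O(m)$ operations and succeeds with probability at least $0.99$. When it succeeds, for every $\epsilon\in(0,1/2)$, repeated outer steps give $\mathbb E\|x-x^\star\|_K^2\le\epsilon\|x^\star\|_K^2$. They use an expected $\tilde O((N+S)\log(1/\epsilon))$ calls and*
$$\tilde O\big(d\,(m+S)\log(1/\epsilon)\big)$$
*further operations of exact real arithmetic.*

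### A. Analysis of one outer step

**Lemma 1.** *After $k$ steps of (7),*
$$\mathbb E\|y-y^\star\|_B^2\le3Z^2e^{-k/(2Z)}\|y^\star\|_B^2.$$

*Proof:* Put $\tau=1/Z$, $z_a^\star=c_a^\top y^\star$, and
$$D_a(z)=\varphi_a(z)-\varphi_a(z_a^\star)-\langle\nabla\varphi_a(z_a^\star),z-z_a^\star\rangle\ge0.$$
Condition on the current state. For every $a$, let $z_a^+$ and $\Delta_a$ be the values that result if $a$ is drawn. Write $\xi$, $\hat\xi$, $\xi^+$ for $y-y^\star$, $\hat y-y^\star$, $y^+-y^\star$.

The iteration maintains $v=B^{-1}\sum_ac_a\nabla\varphi_a(z_a)$. Optimality in (10) then gives $y^\star+v=B^{-1}\sum_ac_a\nabla D_a(z_a)$. Since $(1-\tau)\xi=\hat\xi+\tau(y^\star+v)$,
$$\|\hat\xi\|_B^2\le(1-\tau)^2\|\xi\|_B^2-2\tau\sum_a\langle c_a^\top\hat\xi,\nabla D_a(z_a)\rangle.$$
Expand $\|\xi^+\|_B^2$, average over $a$, and use (6):
$$\mathbb E\|\xi^+\|_B^2\le(1-\tau)^2\|\xi\|_B^2-2\tau\sum_a\langle c_a^\top\hat\xi,\nabla D_a(z_a^+)\rangle+\tau\sum_a\frac{s_a}{\lambda_a}|\Delta_a|^2. \tag{11}$$
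By (7), $c_a^\top\hat\xi=(z_a^+-z_a^\star)+s_a(z_a^+-z_a)$. Convexity and smoothness of $D_a$ give
$$\langle c_a^\top\hat\xi,\nabla D_a(z_a^+)\rangle\ge D_a(z_a^+)+s_a\Big(D_a(z_a^+)-D_a(z_a)+\frac{|\Delta_a|^2}{2\lambda_a}\Big). \tag{12}$$

Let $V=\|\xi\|_B^2+\sum_a\omega_aD_a(z_a)$, with $\omega_a=2(1+s_a)/s_a\le4$. The expected change of the $a$-th summand is $2\tau(1+s_a)(D_a(z_a^+)-D_a(z_a))$. Adding these changes to (11) and using (12),
$$\mathbb EV^+\le(1-\tau)^2\|\xi\|_B^2+\sum_a(\omega_a-2\tau)D_a(z_a)\le(1-\tau/2)V.$$
By (1), $D_a(0)\le\lambda_a|z_a^\star|^2/2\le s_a^2\|y^\star\|_B^2/2$. Hence $V\le3Z^2\|y^\star\|_B^2$ initially. ∎

**Lemma 2.** *If $K\preceq P\preceq\beta K$, an outer step with $k$ inner steps satisfies*
$$\big(\mathbb E\|x^+-x^\star\|_P^2\big)^{1/2}\le\Big(1-\frac1\beta+5Z^2e^{-k/(4Z)}\Big)\|\bar x-x^\star\|_P.$$

*Proof:* The map $\bar x\mapsto x^\sharp$ fixes $x^\star$. It consists of $I-P^{-1}K$ followed by a proximal map, which is nonexpansive in the $P$-norm. Thus
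$$\|x^\sharp-x^\star\|_P\le(1-1/\beta)\|\bar x-x^\star\|_P.$$
Since $y^\star$ attains (8) for $x=x^\sharp$, we also have
$$\|y^\star\|_B\le\|x^\sharp-\bar x\|_P\le2\|\bar x-x^\star\|_P.$$

Let $\xi=y-y^\star$ and $g_i=\nabla\varphi_i(y_i)-\nabla\varphi_i(y_i^\star)$. Then $x^+-x^\sharp=\xi-\Lambda^{-1}g$. By (8), (5) and (1),
$$\|x^+-x^\sharp\|_P^2\le\|\xi\|_H^2+\sum_i\frac{|g_i|^2}{\Lambda_i}\le\|\xi\|_B^2+\sum_a\lambda_a|c_a^\top\xi|^2\le2Z^2\|\xi\|_B^2.$$
Lemma 1 and the triangle inequality complete the proof. ∎

*Proof of Theorem 1(a):* Take $E'=\emptyset$ and $B=H=(G-\Lambda^{-1})^{-1}$, which is positive definite by (4). Then $P=K$ and $(B^{-1})_{ii}\le G_{ii}$. By (4), we may take $s_i=2\sqrt{1+\theta_i}$, so $Z\le2(N+S)$. Apply Lemma 2 with $\bar x=0$, $\beta=1$ and $k=\lceil4Z\log(5Z^2/\sqrt\epsilon)\rceil$. There are $2N+k$ calls in all, and node $i$ receives an expected $2+ks_i/Z$. ∎

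### B. The lower bound

*Proof of Theorem 1(b):* We first build a quadratic chain for each node with $\theta_i\ge16$. We then hide its directions from the algorithm and count visits. If there is no such node, there is nothing to prove.

**A chain for node $i$.** Put $b=b_i=\min\{L,\ell_i\}$ and $\theta=\theta_i$. For $\chi\ge0$ define
$$A(\chi)=\min\Big\{X^\top KX+\chi\sum_{j\ne i}X_j^2:\ X\in\mathbb R^N,\ X_i=1\Big\}.$$
This function is continuous, and $\alpha:=A(0)=1/G_{ii}=b/\theta\le b/16$. Keeping in $X^\top KX$ only the edges from $i$ to other nodes, and using $b\le\ell_i$, we get
$$A(b/2)\ge\sum_{j\ne i}\frac{w_{ij}\,b/2}{w_{ij}+b/2}\ge\frac{\ell_i\,b/2}{\ell_i+b/2}\ge\frac b3>\alpha+\frac b4.$$
Hence $A(\chi_i)=\alpha+b/4$ for some $\chi_i\in(0,b/2)$.

Let $n=2Q+2$, and take orthonormal vectors $u_1,\dots,u_n\in\mathbb R^d$. For $1\le t<n$, call $l_t=(u_t-u_{t+1})/\sqrt2$ a *link*. A node that owns a link $l$ with curvature $\chi$ has the term $\frac\chi2\langle l,\cdot\rangle^2$ in its cost. Assign the links as follows.

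- Every node $j\ne i$ owns all odd links, with curvature $\chi_i$.
- Node $i$ owns all even links, with curvature $b/4$. It also has a linear term $-\sigma_i\langle u_1,\cdot\rangle$.

Let $X^t=(\langle u_t,x_j\rangle)_j\in\mathbb R^N$ and $\zeta_t=X^t_i$. Fix the $\zeta_t$ and minimize over the other entries. The problem splits into pairs $(t,t+1)$ with $t$ odd. In the variables $(X^t\pm X^{t+1})/\sqrt2$, each pair has minimum
$$\frac{A(0)}4(\zeta_t+\zeta_{t+1})^2+\frac{A(\chi_i)}4(\zeta_t-\zeta_{t+1})^2.$$
Adding the cost of node $i$ leaves
$$\frac\alpha2\sum_{t=1}^n\zeta_t^2+\frac b{16}\sum_{t=1}^{n-1}(\zeta_t-\zeta_{t+1})^2-\sigma_i\zeta_1. \tag{13}$$

The minimizer of (13) is proportional to $\cosh(\gamma(n+\frac12-t))$, where $2\cosh\gamma=2+8/\theta$. In particular, $\gamma\le\sqrt{8/\theta}$. From now on $\zeta$ denotes this minimizer. Choose $\sigma_i>0$ so that $\alpha\zeta_1^2=1$. Then
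$$\alpha\zeta_t^2\ge e^{-2\gamma(t-1)}. \tag{14}$$
At the minimizer, the quadratic part of the objective equals $\sigma_i\zeta_1/2$. The chain therefore contributes to $\|x^\star\|_K^2$ at most
$$\sigma_i\zeta_1=\alpha\zeta_1^2+\tfrac b8(\zeta_1-\zeta_2)\zeta_1\le1+\theta/8\le3\theta/16.$$

Now give all nodes with $\theta_i\ge16$ their own chains $(u_{i,t})_t$, in mutually orthogonal subspaces, and add the costs. The problem separates over the chains, and $\|x^\star\|_K^2\le3S^2/16$.

**Hiding the chains.** Let $M=\max_ib_i\le L$. Each curvature $\chi$ above is at most $M/2$, so we may define $\chi'>0$ by $1/\chi'=1/\chi-1/M$. For $\eta>0$, let
$$h_j(p)=\sum_{l\text{ owned by }j}\frac{\chi_l'}2\big(|\langle l,p\rangle|-\eta\big)_+^2-\sigma_j\langle u_{j,1},p\rangle$$
on $|p|\le1/\eta$, and $h_j=\infty$ elsewhere. Omit the linear term if $j$ has no chain. The actual cost is
$$f_j(x)=\min_p\{h_j(p)+\tfrac M2|x-p|^2\},$$
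which is convex and $M$-smooth.

The links owned by $j$, together with $u_{j,1}$, are orthonormal. As $\eta\to0$, $f_j$ therefore converges pointwise to the quadratic cost above, up to an additive constant. By uniqueness and symmetry, each $x_j^\star$ lies in the span of the $u_{i,t}$, and its coordinates do not depend on $d$ or on the choice of frame. By strong convexity, these coordinates converge to those of the quadratic problem. We can thus fix $\eta$, independently of $d$, so that for all chains and all $t$,
$$\|x^\star\|_K^2\le S^2/4,\qquad\langle u_{i,t},x_i^\star\rangle\ge\tfrac34\zeta_{i,t},\qquad\eta^2S\sqrt{G_{ii}}\le\tfrac12\zeta_{i,t}. \tag{15}$$

Draw the whole orthonormal frame uniformly at random. Every answer of node $j$ is determined by a proximal point $p$ of $h_j$ and the value $h_j(p)$. Such a point has $|p|\le1/\eta$, however large the query is.

Let $k_i$ be the number of visits to $i$ so far, including a visit in progress. During a visit to $j$, call $u_{i,t}$ *exposed* if $i\ne j$ and $t\le2k_i$, or if $i=j$ and $t\le2k_j-1$. At the output, the vectors with $t\le2k_i$ are exposed. The exposed set only grows. By parity, each link owned by the visited node involves either two exposed vectors or two unexposed ones.

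Consider an auxiliary run in which each call is answered with the links between unexposed vectors deleted. Its answers depend only on the random seed and the exposed vectors, and these also determine which vector is exposed next. Given this information, the unexposed vectors form a uniform frame in the orthogonal complement.

Let $p$ be a proximal point or an output block of this run, and let $u$ be unexposed at that time. Conditionally, $\mathbb E\langle u,p\rangle^2\le|p|^2/(d-Nn)$. There are at most $(Q+N)Nn$ such pairs. For large $d$, Markov's inequality shows that with probability at least $0.9$ they all satisfy
$$|\langle u,p\rangle|\le\eta^2|p|/2. \tag{16}$$
On this event every deleted term vanishes at the proximal point. Since the deleted terms are nonnegative, that point is also the proximal point of the full $h_j$. The true and auxiliary runs then coincide.

**Counting visits.** Suppose that (16) holds and that the output $\hat x$ is $\epsilon$-accurate. By (1) and (15), $|\hat x_i|\le S\sqrt{G_{ii}}$. Take $t=2k_i+1\le n$. The vector $u_{i,t}$ is unexposed, so (15) and (16) give $|\langle u_{i,t},\hat x_i\rangle|\le\zeta_{i,t}/4$. By (1), (14) and (15),
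$$\frac{\epsilon S^2}4\ge\|\hat x-x^\star\|_K^2\ge\frac{\zeta_{i,t}^2}{4G_{ii}}\ge\frac14e^{-4k_i\sqrt{8/\theta_i}}.$$
Since $\epsilon S^2\le\sqrt\epsilon$ and $8\sqrt8<24$, the claim follows. ∎

*Proof of Theorem 1(c):* The upper bound is part (a) with $\epsilon/3$, followed by Markov's inequality. The second lower bound follows from part (b), because the nodes with $\theta_i<16$ contribute at most $4N$ to $S$.

For the bound $N$, take $d=1$ and $f_i(x)=\pm x/\sqrt{G_{ii}}$, with independent uniform signs. Then $\|x^\star\|_K\le N$, and flipping one sign moves $x^\star$ by exactly $2$ in the $K$-norm. Fix the seed of an algorithm that makes fewer than $N$ calls. Flipping the sign of the first uncalled node pairs up instances that have the same output. As $\sqrt\epsilon N<1$, this output is accurate for at most one instance of each pair. The success probability is thus at most $1/2$. ∎

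### C. Reducing the arithmetic work

We want $B$ to be a tree, so that (7) is cheap. A spanning tree of the given graph does not suffice. In a grid grounded on its boundary, paths from the center to the ground have polynomially larger resistance than the whole grid. We therefore add new edges first.

We use five published results. The two randomized algorithms in (F1) and (F2) may be given failure probability $(NW)^{-c}$ for any fixed $c$.

- **(F1)** [18] All $G_{ii}$ can be estimated within any fixed factor greater than one in $\tilde O(m)$ operations.
- **(F2)** [19] For a set $U$ of nodes, let $K_U=(G_{UU})^{-1}$, padded with zeros, be the Schur complement. A graph $J$ on $U\cup\{0\}$ with $\frac12K_U\preceq J\preceq2K_U$ can be found in $\tilde O(m)$ operations.
- **(F3)** [20] If independent random matrices satisfy $0\preceq Y_a\preceq8K$ and $\sum_a\mathbb EY_a\preceq8K$, then $\sum_aY_a\preceq O(\log(N/\delta))K$ with probability at least $1-\delta$.
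- **(F4)** [21] In a connected multigraph with $m'$ edges of positive length, a spanning tree of total stretch $m'\operatorname{polylog}m'$ can be found in $m'\operatorname{polylog}m'$ operations. The stretch $\operatorname{st}_e$ is the tree distance between the ends of $e$, divided by the length of $e$.
- **(F5)** [15] If $B$ is a grounded tree, one can maintain a vector $g$ under changes of single entries, and read single entries of $B^{-1}g$. Each operation costs $O(\log N)$, after $O(N\log N)$ setup.

**Lemma 3.** *With probability at least $0.99$, one can find in $\tilde O(m)$ operations a weighted tree $F$ on $\{0,\dots,N\}$ and numbers $R_i\in[G_{ii},4G_{ii}]$ such that:*

*(i) $F\preceq\tilde O(1)\,K$;*

*(ii) the path from $i$ to $0$ in $F$ has $\tilde O(1)$ edges, each of weight at least $1/R_i$.*

*Proof:* By (F1), choose each $R_i\in[G_{ii},4G_{ii}]$ to be a power of two. The $G_{ii}$ lie within a factor $N^2W$ of each other, so the $R_i$ take $O(\log(NW))$ values. Start with $U=\{1,\dots,N\}$, and repeat the following round until $U$ is empty.

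1. Let $R=\max_{i\in U}R_i$ and $U_R=\{i\in U:R_i=R\}$. Compute $J$ by (F2).
2. Independently, each $i\in U_R$ picks a neighbor $\pi(i)$ in $J$, with probability proportional to the edge weight, and tosses a fair coin.
3. If $i$ has heads and $\pi(i)$ is not a member of $U_R$ with heads, remove $i$ from $U$ and add $\{i,\pi(i)\}$ to $F$ with weight $1/R$.

Each member of $U_R$ is removed with probability at least $1/4$. With high probability, every value of $R$ therefore lasts $O(\log(NW))$ rounds. The parent of a removed node is either the ground or is removed in a strictly later round. Hence $F$ is a tree, and each path to the ground has at most one edge from each round. Since $R$ never increases, (ii) follows.

For (i), fix a round and condition on the past and on $J$. Let $Y_i=cc^\top/R$ with $c=\mathbf e_i-\mathbf e_{\pi(i)}$. Both ends have resistance at most $R$ to the ground, so $c^\top Gc\le4R$. By (1), $Y_i\preceq4K$.

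The Schur complement satisfies $K_U\preceq K$ and $(K_U)_{ii}\ge1/G_{ii}$. Thus the weighted degree $J_{ii}$ is at least $1/(2R)$. Writing $w_e^J$ for the weights of $J$,
$$\sum_{i\in U_R}\mathbb EY_i=\sum_{i\in U_R}\sum_{e\ni i}\frac{w^J_e}{RJ_{ii}}c_ec_e^\top\preceq4J\preceq8K.$$
By (F3), with high probability the edges proposed in this round have total matrix at most $O(\log(NW))K$. The edges added to $F$ are among them. Summing over the $\tilde O(1)$ rounds and taking a union bound proves (i). ∎

*Proof of Theorem 2:*

**The preconditioner.** Let $H=2K+F$, viewed as a multigraph with $m+N$ edges and weights $h_e$. Then $2K\preceq H\preceq\beta K$ with $\beta=\tilde O(1)$. By (4), $P^{-1}=\Lambda^{-1}+H^{-1}\preceq G$. Therefore $K\preceq P\preceq\beta K$.

**The splitting.** Put $\nu_i=1+\sqrt{\lambda_iR_i}$ and $\nu=\sum_i\nu_i$. By (4), $\nu=O(N+S)$. Give each edge of $H$ the length $1/h_e$.

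Only for the purpose of selecting a tree, add for each $i$ another $\lceil m\nu_i/\nu\rceil$ copies of every edge on its $F$-path to the ground. The resulting multigraph has $\tilde O(m)$ edges. Let $B$ be the tree given by (F4), with the weights of $H$, and let $E'$ consist of the other edges of $H$.

Let $\Sigma_i$ be the sum of the stretches along the $F$-path of $i$. The bound on total stretch gives
$$\sum_{e\in E'}\operatorname{st}_e=\tilde O(m),\qquad\sum_i\nu_i\Sigma_i=\tilde O(\nu).$$
In a tree, resistance equals distance. Hence $h_ec_e^\top B^{-1}c_e=\operatorname{st}_e$. The triangle inequality and Lemma 3(ii) also give $(B^{-1})_{ii}\le R_i\Sigma_i$. Thus (6) holds with
$$s_e=1+\operatorname{st}_e,\qquad s_i=\nu_i(1+\Sigma_i).$$
These satisfy $\sum_is_i=\tilde O(N+S)$ and $Z=\tilde O(m+S)$.

**The cost of a step.** By (7),
$$y^++v^+=(1-1/Z)(y+v)+(1-1/s_a)B^{-1}c_a\Delta_a.$$
After $t$ inner steps, store $Bv$ and $(1-1/Z)^{-t}B(y+v)$. Each changes in at most two blocks per step. Computing $c_a^\top\hat y$ requires at most two blocks each of $v$ and $y+v$. Applying (F5) coordinatewise, an inner step costs $O(d\log N)$ operations. Starting and finishing an outer step costs $\tilde O(dm)$ operations and $2N$ calls.

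**The number of steps.** Take $k=\lceil4Z\log(10\beta Z^2)\rceil$. Since $S$ is polynomially bounded in $NW$, we have $k=\tilde O(Z)$. By Lemma 2, each outer step multiplies the root mean square error in the $P$-norm by at most $1-1/(2\beta)$. Starting from $0$, it suffices to take $O(\beta\log(\beta/\epsilon))$ outer steps. Each makes an expected $2N+k\sum_is_i/Z=\tilde O(N+S)$ calls. ∎

*Remark.* If $L<\infty$, Lemma 1 also applies directly with $B=K$ and $\varphi_i=f_i$. This gives Theorem 1(a) using only gradients, with $LG_{ii}$ in place of $\theta_i$. The two quantities agree when $L\le\ell_i$, as happens for a large penalty.

## IV. EXAMPLES

**Every connected graph.** Give all edges of a connected graph the weight $\rho$, let $\mu_i=\mu>0$, and put $\kappa=\rho/\mu$. We adapt the path argument of [1].

Let $X\in\mathbb R^N$, and take a connected set of $r$ nodes containing $i$. Some node $j$ of this set has $X_j^2\le X^\top X/r$. A path inside the set gives $(X_i-X_j)^2\le(r-1)X^\top\mathcal LX/\rho$. By Cauchy–Schwarz,
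$$G_{ii}=\max_{X\ne0}\frac{X_i^2}{X^\top KX}\le\frac1{r\mu}+\frac{r-1}\rho.$$
The choice $r=\min\{N,\lceil\sqrt\kappa\rceil\}$ gives $\rho G_{ii}\le\kappa/N+2\sqrt\kappa$. Since $\sum_i\sqrt{\ell_i/\rho}\le\sqrt{2mN}$,
$$S\le\sqrt{2m\kappa}+2\sqrt{mN}\,\kappa^{1/4}. \tag{17}$$
For $m=O(N)$, this is the bound stated in the introduction.

The clone problem of [1] has $\mu=0$ and a constraint set inside a ball of some radius $R$. Adding $\mu=\delta/(NR^2)$ changes its objective by at most $\delta/2$. One proximal gradient step in the metric $\Lambda$, which costs $N$ calls, turns any $x$ into a feasible point whose regularized objective gap is at most $\frac12\|x-x^\star\|_\Lambda^2$. Hence (17) also applies to objective accuracy $\delta$ in that problem, with $\kappa=\rho NR^2/\delta$ and additional logarithmic factors.

**Tori.** Take the torus $(\mathbb Z/n)^q$ with $n\ge4$ even, unit weights, $L\ge1$ and $n^{-2}\le\mu\le1/32$. Fourier diagonalization gives, with constants depending only on $q$,
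$$\theta_i\asymp G_{ii}\asymp\int_{[-1/2,1/2]^q}\frac{d\omega}{\mu+|\omega|^2}.$$
The table lists the order of the number of calls, without the factor $\log(1/\epsilon)$.

| Lattice dimension | All nodes called in every round | Theorem 1 |
|---|---|---|
| $q=1$ | $N\mu^{-1/2}$ | $N\mu^{-1/4}$ |
| $q=2$ | $N\mu^{-1/2}$ | $N\sqrt{\log(1/\mu)}$ |
| $q\ge3$ | $N\mu^{-1/2}$ | $N$ |

By Theorem 2, the arithmetic work for $q\ge2$ is $\tilde O(Nd\log(1/\epsilon))$.

The middle column is attained by the accelerated proximal gradient method. It cannot be improved by methods that call all nodes in parallel in each round. To see this, give all nodes in each checkerboard class the same cost. The problem reduces to two nodes joined with weight $2q$, for which $\theta_i\ge1/(2\mu)\ge16$.

Averaging an output over each class commutes with $K$, so it does not increase the error. A parallel round can be simulated by one visit to each of the two nodes. For large $d$ and small $\epsilon$, Theorem 1(b) therefore forces $\Omega(\mu^{-1/2}\log(1/\epsilon))$ rounds.

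## V. CONCLUSION

In high dimension and at high accuracy, the local work needed for the strongly convex clone problem is determined node by node. It is the square root of the product of the node's effective resistance to the ground and the smaller of its weighted degree and $L$, times $\log(1/\epsilon)$. The bound is tight up to absolute constants wherever that product is at least $16$, and the other nodes need only $O(\log(1/\epsilon))$ calls. A spectrally dominated tree turns this oracle bound into a bound on arithmetic work.

The gain is in total work and uses a coordinator. We do not improve the number of parallel rounds. Whether the same totals can be reached with messages between neighbors only remains open.
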